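# EXACT CONDITIONS ON THE COMPATIBILITY AND SWITCHING TESTS OF A TRUST-REGION SQP-FILTER ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SQP-filter algorithm of Fletcher, Gould, Leyffer, Toint, and Wächter [*SIAM J. Optim.*, 13 (2002), pp. 635–659] uses a compatibility test with an exponent $\mu\in(0,1)$ and a switching test with an exponent $\psi>1/(1+\mu)$. These powers are replaced by general monotone functions, and conditions that are necessary and sufficient to guarantee global convergence are obtained, for every concave modulus of continuity of the gradients and for three radius updates. The analysis assumes bounded iterates and model Hessians, the usual normal-step and Cauchy conditions, and a limit on radius reductions after $f$-iterations, which is shown to be needed. If the radius is unrestricted after $\theta$-iterations, the published range of exponents is exact for $C^2$ problems, and no pair of tests covers all $C^1$ problems. If it can fall only by a fixed factor, the range is larger, and exactly one pair of exponents covers all $C^1$ problems, namely $\mu=0$, $\psi=1$. Necessity is proved by two-variable examples in which exact subproblem solutions lead to a regular, feasible, noncritical limit.

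**Key words.** nonlinear optimization, sequential quadratic programming, filter methods, convergence theory, counterexamples

**AMS subject classifications.** 90C30, 65K05

## 1. Introduction.

We determine how far the safeguards of a filter algorithm can be relaxed when it is applied to the problem

$$\text{minimize } f(x)\quad\text{subject to}\quad c_{\mathcal E}(x)=0,\quad c_{\mathcal I}(x)\ge 0, \tag{1.1}$$

where all functions are continuously differentiable on $\mathbb R^n$ and may be nonconvex.

Filter methods are due to Fletcher and Leyffer [4]. The version of Fletcher, Gould, Leyffer, Toint, and Wächter [3] relies on two tests. A subproblem with trust-region radius $\Delta$ is solved only if its normal step is at most of order $\Delta^{1+\mu}$. The predicted decrease in $f$ has to be realized only if it is at least of order $\theta^\psi$, where $\theta$ is the constraint violation. Convergence is established in [3] for $C^2$ problems when

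$$0<\mu<1\quad\text{and}\quad\psi>\frac1{1+\mu}. \tag{1.2}$$

The approach has been adapted to contact problems [12] and grey-box optimization [2], and (1.2) is still imposed in recent work [6]. Fletcher, Leyffer, and Toint [5] and Ribeiro, Karas, and Gonzaga [9] do without the exponent $\mu$, but they restart the radius from above a fixed threshold at every new iterate. These analyses give sufficient conditions, and we know of no necessary ones. Failure caused by a collapsing radius was exhibited for a different method by Leyffer [7], and general radius updates are studied in the unconstrained case by Rieussec and Bastin [10].

Theorem 4.5 characterizes the monotone tests that guarantee convergence of the algorithm of section 2 under the assumptions AS1–AS4 of section 3. The answer depends on the smoothness of the problem and on the radius chosen after a *$\theta$-iteration*, that is, an accepted step at which the filter is augmented. For the tests of [3], it has the following consequences.

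- If that radius is unrestricted, as in [3], then (1.2) is exactly the convergent range for $C^2$ problems, and also for $C^\infty$ problems.
- If it can fall only by a fixed factor, the range becomes $0<\mu<1$, $\psi>\frac12$, together with the segment $\mu=0$, $\frac12<\psi<2$. The normal step may thus fill a fixed fraction of the trust region, as in Omojokun [8], without any reset of the radius. The customary value $\psi=2$ is then just excluded.
- Under the latter rule, the only exponents that work for all $C^1$ problems are $\mu=0$, $\psi=1$, which violate (1.2).

Like the theorem of [3], these statements concern all runs that the algorithm permits. Outside the stated ranges some permitted run fails, although a particular implementation may avoid it.

## 2. A class of SQP-filter algorithms with general tests.

**2.1. The composite step.** We use the framework of [3]. Let

$$\theta(x)=\max\Big[0,\ \max_{i\in\mathcal E}|c_i(x)|,\ \max_{i\in\mathcal I}-c_i(x)\Big],$$

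and write $f_k$, $g_k$, and $\theta_k$ for the values of $f$, $\nabla f$, and $\theta$ at the iterate $x_k$. Given a symmetric matrix $H_k$, the model is

$$m_k(x_k+s)=f_k+\langle g_k,s\rangle+\tfrac12\langle s,H_ks\rangle .$$

With $A_{\mathcal E}$ and $A_{\mathcal I}$ denoting the constraint Jacobians, put

$$\mathcal L_k=\{s\mid c_{\mathcal E}(x_k)+A_{\mathcal E}(x_k)s=0,\ \ c_{\mathcal I}(x_k)+A_{\mathcal I}(x_k)s\ge0\}.$$

The subproblem is to minimize the model over $s\in\mathcal L_k$ with $\|s\|\le\Delta_k$, the norm being Euclidean. One first seeks a *normal step* $n_k\in\mathcal L_k$, and then a step $s_k=n_k+t_k$ that is feasible for the subproblem. Criticality is measured by $\theta_k$ together with

$$\chi_k=\big|\min\{\langle g_k+H_kn_k,t\rangle\mid n_k+t\in\mathcal L_k,\ \|t\|\le1\}\big|,$$

where $\chi_k=\infty$ if there is no normal step. We also write

$$\mathrm{pred}_k=m_k(x_k)-m_k(x_k+s_k),\qquad \mathrm{ared}_k=f_k-f(x_k+s_k),\qquad \rho_k=\frac{\mathrm{ared}_k}{\mathrm{pred}_k}.$$

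**2.2. The filter and the two tests.** Fix $\gamma_\theta\in(0,1)$. A point $x$ is *acceptable for* $x_i$ if

$$\theta(x)\le(1-\gamma_\theta)\theta_i\quad\text{or}\quad f(x)\le f_i-\gamma_\theta\theta_i. \tag{2.1}$$

The filter is a list of earlier iterates, and $x$ is acceptable for the filter if it is acceptable for each of them. We never delete entries, since the deletions made in [3] leave the acceptable set unchanged.

Iteration $k$ is *compatible* if $n_k$ exists and

$$\|n_k\|\le a(\Delta_k). \tag{2.2}$$

The *switching test* is

$$\mathrm{pred}_k\ge b(\theta_k,\Delta_k). \tag{2.3}$$

Throughout, $a$ is nondecreasing, with $0<a(\Delta)\le\Delta$ for $\Delta>0$. The function $b\ge0$ is nondecreasing in each argument, vanishes exactly when $\theta=0$, and satisfies $\sup_\Delta b(\theta,\Delta)\to0$ as $\theta\to0$. Neither function need be continuous. Letting the switching test depend on the radius follows a suggestion of Wächter and Biegler [11]. The tests of [3] are

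$$a(\Delta)=\kappa_\Delta\Delta\min[1,\kappa_\mu\Delta^\mu],\qquad b(\theta,\Delta)=\kappa_\theta\theta^\psi, \tag{2.4}$$

where $\kappa_\Delta\in(0,1]$ and $\kappa_\mu,\kappa_\theta>0$. We allow all $\mu\ge0$ and $\psi>0$.

**2.3. The algorithm.** We consider three rules for the radius after a $\theta$-iteration, which we call free, bounded, and monotone:

$$\text{(F)}\ \ \Delta_{k+1}>0,\qquad \text{(B)}\ \ \Delta_{k+1}\ge\gamma_0\Delta_k,\qquad \text{(M)}\ \ \Delta_{k+1}\ge\Delta_k .$$

**Algorithm 2.1.**

**Step 0: Initialization.** Choose $x_0$, $\Delta_0>0$, $0<\gamma_0<\gamma_1<1$, and $0<\eta_1\le\eta_2<1$. Starting with an empty filter, perform Steps 1–4 for $k=0,1,\dots$.

**Step 1: Normal step.** Choose $H_k$ and seek $n_k$, unless they are inherited from the previous iteration. Stop if $\theta_k=\chi_k=0$.

**Step 2: Restoration.** If iteration $k$ is not compatible, add $x_k$ to the filter. Find $x_{k+1}$ acceptable for the filter, with $\Delta_{k+1}>0$ and $n_{k+1}$ that make iteration $k+1$ compatible, and end the iteration. Stop if none can be found.

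**Step 3: Trial step.** Compute $s_k$. The iteration is *unsuccessful* if $x_k+s_k$ is unacceptable for the filter or for $x_k$, or if (2.3) holds and $\rho_k<\eta_1$. In that case keep $x_k$, $n_k$, and $H_k$, choose $\Delta_{k+1}\in[\gamma_0\Delta_k,\gamma_1\Delta_k]$, and end the iteration.

**Step 4: Acceptance.** The iteration is *successful*, and $x_{k+1}=x_k+s_k$.

- If (2.3) holds (an *$f$-iteration*), choose $\Delta_{k+1}\ge\gamma_0\Delta_k$, with $\Delta_{k+1}\ge\Delta_k$ if $\rho_k\ge\eta_2$.
- Otherwise (a *$\theta$-iteration*), add $x_k$ to the filter and choose $\Delta_{k+1}$ by the selected rule.

Each $x_k$ is acceptable for the filter at the start of iteration $k$, and no two restoration iterations are consecutive. We say that *restoration resets the radius* if Step 2 always returns a radius above a prescribed positive constant. This is not assumed unless stated.

All three rules have a place in [3]. Its algorithm is stated with (F), the proof of its Lemma 3.9 uses (B), and its practical recommendation satisfies (M). The bound $\Delta_{k+1}\ge\gamma_0\Delta_k$ after $f$-iterations also follows from the recommendations of [3], but is absent from the formal algorithm there. Example 4.7 shows that it cannot simply be omitted.

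## 3. Convergence to first-order critical points.

We call an infinite run of Algorithm 2.1 *admissible* if it satisfies the following assumptions, all taken from [3].

**AS1.** The sequence $\{x_k\}$ is bounded.

**AS2.** The sequence $\{H_k\}$ is bounded.

**AS3.** For some $\kappa_{\rm usc},\delta_n>0$, the step $n_k$ exists and $\|n_k\|\le\kappa_{\rm usc}\theta_k$ whenever $\theta_k\le\delta_n$.

**AS4.** For some $\kappa_{\rm tmd}>0$, every compatible iteration satisfies

$$m_k(x_k+n_k)-m_k(x_k+s_k)\ge\kappa_{\rm tmd}\,\chi_k\min\Big[\frac{\chi_k}{1+\|H_k\|},\Delta_k\Big].$$

A generalized Cauchy step [1] provides AS4 when $\sup_\Delta a(\Delta)/\Delta<1$.

For a given radius rule, the tests $(a,b)$ are *convergent* on a class of problems if every admissible run on every problem of the class satisfies

$$\liminf_{k\to\infty}\,(\theta_k+\chi_k)=0. \tag{3.1}$$

A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at zero. Problem (1.1) belongs to $C^{1,\omega}$ if, on each bounded set, the gradients of its functions at $x$ and $y$ differ by $O(\omega(\|x-y\|))$. We write $C^{1,\alpha}$ when $\omega(\Delta)=\Delta^\alpha$ with $0<\alpha\le1$. The linearization error is measured by

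$$\Omega(\Delta)=\Delta\,\omega(\Delta),$$

and concavity gives

$$\omega(\lambda\Delta)\ge\lambda\omega(\Delta),\qquad\Omega(\lambda\Delta)\ge\lambda^2\Omega(\Delta)\qquad(0\le\lambda\le1). \tag{3.2}$$

The characterization involves four conditions, in which limits are taken as $\Delta\downarrow0$.

**T1.** $a(\Delta)/\Omega(\Delta)\to\infty$.

**T2.** For every $L>0$, $\liminf b(L\Omega(\Delta),\Delta)/\Delta=0$.

**T3.** If $\delta>0$, $d_j\downarrow0$, and $a(d_j)\ge\delta d_j$ for all $j$, then $b(\delta d_j,d_j)/\Omega(d_j)\to\infty$.

**T4.** $a(\Delta)/\Delta\to0$ and, for every $L>0$, $b(La(\Delta),\Delta)/\Delta\to0$.

For the rest of this section, we fix an admissible run on a problem in $C^{1,\omega}$. Let $\mathcal S$, $\mathcal R$, and $\mathcal T$ index the successful, restoration, and $\theta$-iterations, so that $\mathcal Z=\mathcal R\cup\mathcal T$ indexes the filter entries. The first two lemmas adapt Lemmas 3.1–3.4 of [3].

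LEMMA 3.1. *Suppose that $\theta_k+\chi_k\to0$ and $x_k\to x_*$ along a subsequence. If the Mangasarian–Fromovitz constraint qualification holds at $x_*$, then $x_*$ is a first-order critical (KKT) point.*

*Proof.* The point $x_*$ is feasible. If it is not critical, the constraint qualification provides $d$ with $\|d\|<1$ and

$$A_{\mathcal E}(x_*)d=0,\qquad c_{\mathcal I}(x_*)+A_{\mathcal I}(x_*)d>0,\qquad\langle\nabla f(x_*),d\rangle<0.$$

Since $A_{\mathcal E}(x_*)$ has full rank, the projections of $d$ onto the null spaces of $A_{\mathcal E}(x_k)$ tend to $d$ along the subsequence. As $n_k\to0$, they are eventually feasible in the definition of $\chi_k$. By AS2, this contradicts $\chi_k\to0$. □

Some qualification is needed here. Minimizing $x$ subject to $x^3\ge0$ admits the feasible run $x_k=(2/3)^k$, but the problem has no KKT point.

LEMMA 3.2. *We have $\theta_k>0$ for $k\in\mathcal Z$, and $\theta_k\to0$ along $\mathcal Z$ if this set is infinite. Moreover, there is $\kappa\ge\max[1,\kappa_{\rm usc}]$ such that, for $k\notin\mathcal R$,*

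$$\theta_k\le\kappa\|n_k\|\le\kappa a(\Delta_k), \tag{3.3}$$

$$\theta(x_k+s_k)\le\kappa\Omega(\Delta_k)\quad\text{if }\Delta_k\le1\text{ or }k\in\mathcal S, \tag{3.4}$$

$$|\mathrm{ared}_k-\mathrm{pred}_k|\le\kappa\Omega(\Delta_k)\quad\text{if }\Delta_k\le1, \tag{3.5}$$

$$|m_k(x_k+n_k)-m_k(x_k)|\le\kappa\theta_k\quad\text{if }\theta_k\le\delta_n. \tag{3.6}$$

*Proof.* If $\theta_k=0$, then $n_k=0$ and $\chi_k>0$. The iteration is compatible and $\mathrm{pred}_k>0$, so $k\notin\mathcal Z$. By (2.1), the pairs $(\theta_i,f_i)$ of any two filter entries with violation at least $\epsilon$ differ by at least $\gamma_\theta\epsilon$ in some coordinate. These pairs are bounded, so there are finitely many such entries for each $\epsilon>0$.

The bound (3.3) follows from $n_k\in\mathcal L_k$, the boundedness of the Jacobians, and (2.2). If $\Delta_k\le1$, each problem function differs from its linearization at $x_k+s_k$ by $O(\Omega(\Delta_k))$, and $\Delta_k^2\le\Omega(\Delta_k)/\omega(1)$. With $s_k\in\mathcal L_k$ and AS2, this gives (3.4) and (3.5). If $k\in\mathcal S$ and $\Delta_k>1$, then (3.4) follows from the boundedness of $\{\theta_k\}$. Finally, AS1–AS3 imply (3.6). □

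We now examine a run for which (3.1) fails. Since Step 1 never stops it, there is $\epsilon\in(0,\delta_n]$ such that

$$\chi_k\ge\epsilon\quad\text{whenever}\quad\theta_k\le\epsilon. \tag{3.7}$$

By AS2, AS4, and (3.6), there is then $\sigma>0$ such that

$$\mathrm{pred}_k\ge\sigma\min[1,\Delta_k]-\kappa\theta_k\quad\text{if }k\notin\mathcal R\text{ and }\theta_k\le\epsilon. \tag{3.8}$$

Set $K=\kappa/\gamma_0^2$. The analysis centers on the inequality

$$\theta_k\le K\Omega(\Delta_k), \tag{3.9}$$

which takes the place of the bound $\theta_k=O(\Delta_k^{1+\mu})$ in [3] and involves neither test.

LEMMA 3.3. *Suppose that (3.7) holds. There is $\delta_1\in(0,1]$ such that, if $k\notin\mathcal R$, $\Delta_k\le\delta_1$, and (3.9) holds, then*

$$\mathrm{pred}_k\ge\tfrac12\sigma\Delta_k,\qquad\rho_k\ge\eta_2,\qquad\mathrm{ared}_k\ge\gamma_\theta\theta_k.$$

*Proof.* Choose $\delta_1$ so that $K\omega(\delta_1)\le\min[\epsilon,\sigma/(2\kappa),\eta_2\sigma/2]$ and $\kappa\omega(\delta_1)\le(1-\eta_2)\sigma/2$. The first conclusion follows from (3.8), and the second from (3.5). Hence $\mathrm{ared}_k\ge\frac12\eta_2\sigma\Delta_k\ge\theta_k$, which gives the third. □

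Near feasibility, no sequence of rejected steps can destroy (3.9), whatever the filter contains.

LEMMA 3.4. *Suppose that (3.7) holds and that rule (B) or (M) is used. Let $\delta_2=\kappa\Omega(\delta_1)$. Then (3.9) holds at iteration $k+1$ if either*

(i) *iteration $k$ is successful, or*

(ii) *iteration $k$ is unsuccessful, satisfies (3.9), and has $\theta_k\le\delta_2$.*

*Proof.* In both cases $\Delta_{k+1}\ge\gamma_0\Delta_k$, so $K\Omega(\Delta_{k+1})\ge\kappa\Omega(\Delta_k)$ by (3.2). Case (i) now follows from (3.4).

If the conclusion fails in case (ii), then $\kappa\Omega(\Delta_k)<\theta_k\le\delta_2$, and so $\Delta_k<\delta_1$. Lemma 3.3 and (3.4) give

$$\rho_k\ge\eta_2,\qquad f(x_k+s_k)\le f_k-\gamma_\theta\theta_k,\qquad\theta(x_k+s_k)<\theta_k .$$

The trial point is therefore acceptable for $x_k$. It improves on $x_k$ in both measures, so it is also acceptable for the filter. Thus iteration $k$ is successful, a contradiction. □

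This limits the use of the restoration procedure.

LEMMA 3.5. *Suppose that (3.7) and T1 hold and that rule (B) or (M) is used. If T3 holds, or if restoration resets the radius, then $\mathcal R$ is finite.*

*Proof.* Assume that $\mathcal R$ is infinite. Along $\mathcal R$ we have $\theta_k\to0$, so eventually $n_k$ exists and $a(\Delta_k)<\|n_k\|\le\kappa\theta_k$. Since $a$ is positive and nondecreasing, this and T1 yield

$$\Delta_k\to0\quad\text{and}\quad\theta_k/\Omega(\Delta_k)\to\infty\qquad(k\in\mathcal R). \tag{3.10}$$

For large $k\in\mathcal R$, let $j-1$ be the last iteration before $k$ that is not unsuccessful. Then $\theta_j=\theta_k\le\delta_2$, and (3.9) fails at $k$. By Lemma 3.4(ii), it fails at $j$. Lemma 3.4(i) then shows that $j-1\in\mathcal R$. Moreover, $K\Omega(\Delta_j)<\theta_k\to0$, which is impossible if restoration resets the radius.

Suppose therefore that T3 holds. We have shown that consecutive large elements of $\mathcal R$ are separated only by unsuccessful iterations, of which there is at least one. In particular, all large elements of $\mathcal Z$ belong to $\mathcal R$. By Lemma 3.2, infinitely many $k\in\mathcal R$ satisfy

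$$\theta_k\le\theta_i\quad\text{for all }i\in\mathcal Z\text{ with }i<k.$$

Take such a $k$, sufficiently large, and let $\ell=k-1$. Then $\theta_\ell=\theta_k$ and $\Delta_\ell\le\Delta_k/\gamma_0$. From (3.4) and (3.10),

$$\theta(x_\ell+s_\ell)\le K\Omega(\Delta_k)\le(1-\gamma_\theta)\theta_k .$$

The trial point is thus acceptable for the filter and for $x_\ell$. It can only have been rejected because (2.3) holds and $\rho_\ell<\eta_1$. By (3.5),

$$b(\theta_\ell,\Delta_\ell)\le\mathrm{pred}_\ell\le\frac{\kappa\,\Omega(\Delta_\ell)}{1-\eta_1}. \tag{3.11}$$

The right-hand side is $o(\Delta_\ell)$, so (3.8) eventually gives $\kappa\theta_\ell\ge\frac12\sigma\Delta_\ell$. With $\delta=\sigma/(2\kappa^2)$, we obtain $\theta_\ell\ge\delta\Delta_\ell$ and, by (3.3), $a(\Delta_\ell)\ge\delta\Delta_\ell$. But (3.11) now bounds $b(\delta\Delta_\ell,\Delta_\ell)/\Omega(\Delta_\ell)$, which contradicts T3. □

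We turn next to the $\theta$-iterations.

LEMMA 3.6. *Suppose that (3.7) holds and that $\mathcal T$ is infinite. Then, under any of the three rules, $\Delta_k\to0$ along $\mathcal T$ and T4 fails.*

*Proof.* Along $\mathcal T$ we have $\theta_k\to0$. The failure of (2.3) and the bound (3.8) give

$$\sigma\min[1,\Delta_k]<\kappa\theta_k+b(\theta_k,\Delta_k)\to0.$$

Hence $\Delta_k\to0$. By (3.3), $\sigma\Delta_k<\kappa^2a(\Delta_k)+b(\kappa a(\Delta_k),\Delta_k)$ for large $k\in\mathcal T$, which is inconsistent with T4. □

It remains to treat runs in which restoration eventually ceases.

LEMMA 3.7. *Suppose that (3.7) holds. If rule (M) is used, or if rule (B) is used and T2 holds, then $\mathcal R$ is infinite.*

*Proof.* Assume that $\mathcal R$ is finite. If $\mathcal S$ is also finite, then $x_k$ and the filter are eventually constant and $\Delta_k\to0$. By (3.3), $\theta_k=0$ for large $k$. All filter entries have positive violation, so (3.4) and Lemma 3.3 make every late iteration successful. This contradiction shows that $\mathcal S$ is infinite.

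Lemma 3.4 now gives (3.9) for all large $k$ with $\theta_k\le\delta_2$. By Lemmas 3.2 and 3.6, there is thus an index $k_1$, beyond all of $\mathcal R$, such that the conclusions of Lemma 3.3 hold at every $\theta$-iteration $k\ge k_1$. Consequently,

$$\mathrm{ared}_k\ge\eta_1\mathrm{pred}_k>0\quad\text{for all }k\in\mathcal S,\ k\ge k_1.$$

The sequence $\{f_k\}_{k\ge k_1}$ is nonincreasing and bounded, so $\mathrm{pred}_k\to0$ along $\mathcal S$.

At an $f$-iteration with $\theta_k>0$, (2.3) and (3.3) give $b(\theta_k,\theta_k/\kappa)\le\mathrm{pred}_k$. Together with Lemma 3.2, this shows that $\theta_k\to0$ along $\mathcal S$. Unsuccessful iterations leave $x_k$ unchanged, so $\theta_k\to0$ along the whole sequence. Hence (3.9) holds for all $k\ge k_2$, for some $k_2\ge k_1$, and (3.8) yields

$$\Delta_k\to0\quad\text{along }\mathcal S. \tag{3.12}$$

Choose $0<d\le\min[\delta_1,\Delta_{k_2}]$ such that $\kappa\Omega(d)\le(1-\gamma_\theta)\theta_i$ for all $i\in\mathcal Z$ with $i<k_1$. Under rule (B), T2 allows us to require also that

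$$b(K\Omega(d),d)\le\tfrac12\sigma\gamma_0d. \tag{3.13}$$

Let $k\ge k_2$ and $\gamma_0d\le\Delta_k\le d$. By Lemma 3.3, $\rho_k\ge\eta_2$ and the trial point is acceptable for $x_k$. By (3.4), it is acceptable for the filter entries $i<k_1$. For the remaining entries,

$$f(x_k+s_k)\le f_k\le f_{i+1}\le f_i-\gamma_\theta\theta_i .$$

Iteration $k$ is therefore successful. Under rule (B), it is an $f$-iteration by (3.9), (3.13), and Lemma 3.3. Under either rule, then, $\Delta_{k+1}\ge\Delta_k$.

If instead $\Delta_k>d$, then $\Delta_{k+1}>\gamma_0d$. By induction, $\Delta_k\ge\gamma_0d$ for all $k\ge k_2$, contradicting (3.12). □

These lemmas give one half of the characterization.

THEOREM 3.8. *The tests $(a,b)$ are convergent on $C^{1,\omega}$ under rule (F) if T1 and T4 hold, under rule (B) if T1–T3 hold, and under rule (M) if T1 and T3 hold. If restoration resets the radius, T3 may be omitted.*

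*Proof.* Suppose that an admissible run violates (3.1), so that (3.7) holds. For rules (B) and (M), Lemmas 3.5 and 3.7 contradict each other. For rule (F), Lemma 3.6 shows that $\mathcal T$ is finite, so the run obeys rule (B) once $\gamma_0$ is replaced by a smaller positive constant. Moreover, T1 and T4 imply T2, while T4 makes T3 vacuous. The result for rule (B) applies. □

## 4. Necessity of the conditions.

The problems in Lemmas 4.2–4.4 have variables $x=(u,v)\in\mathbb R^2$ and one equality constraint $c$, with $\partial c/\partial v>0$. The normal step has least norm, $s_k$ is the global solution of the subproblem, and $H_k=0$ unless stated otherwise. We say that such a run *stalls* if it is admissible and converges to a feasible noncritical point. By Lemma 3.1, a run that stalls violates (3.1).

Admissibility is checked in the same way each time. AS1 and AS2 will be evident, and AS3 holds because $\nabla c\ne0$. The model is linear in the tangential direction, so the decrease in AS4 equals $\chi_k(\Delta_k^2-\|n_k\|^2)^{1/2}$. This suffices because $\|n_k\|/\Delta_k$ will be bounded away from one at compatible iterations.

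We use a standard construction with bump functions. Fix $\beta\in C^\infty(\mathbb R)$ supported in $[0,1]$, with $0\le\beta\le1$ and $\beta(\frac12)=1$.

LEMMA 4.1. *Let the intervals $[z_j,z_j+\ell_j]$ lie in a bounded set and have disjoint interiors, and let the heights $h_j\ge0$ satisfy $h_j=O(\omega(\ell_j))$. Then*

$$\phi(z)=\int_{-\infty}^z\sum_jh_j\,\beta\Big(\frac{y-z_j}{\ell_j}\Big)\,dy$$

*belongs to $C^{1,\omega}$. If $h_j/\ell_j^p\to0$ for every $p$, then $\phi\in C^\infty$.*

*Proof.* Over a distance $r$, the $j$th term changes by at most $h_j\min[1,\|\beta'\|_\infty r/\ell_j]$. By (3.2), this is $O(\omega(r))$ uniformly in $j$. The sum equals the supremum of its terms and inherits this bound. Under the last hypothesis, the series and all its termwise derivatives converge uniformly. □

If T1 fails, the linearization error alone can trigger restoration after every accepted step.

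LEMMA 4.2. *If T1 fails, then under each rule some run on a $C^{1,\omega}$ problem stalls. The problem can be taken in $C^\infty$ if $\omega(\Delta)=\Delta$. If $a(\Delta)=O(\Omega(\Delta))$ as $\Delta\downarrow0$, the same holds when restoration resets the radius to any prescribed value.*

*Proof.* There are $M>0$ and $d_j\downarrow0$ with $2a(d_j)\le M\Omega(d_j)$. Let

$$f=-u,\qquad c=v-\phi(u),\qquad\phi(u)=2M\int_0^{|u|}\omega(y)\,dy .$$

This problem is in $C^{1,\omega}$ because $\omega$ is subadditive, and it is quadratic if $\omega(\Delta)=\Delta$. By (3.2), $\phi(d)\ge M\Omega(d)$. Passing to a subsequence, assume that $\phi'(d_j)\le1$ and $\phi(d_{j+1})\le(1-\gamma_\theta)\phi(d_j)$. The normal step at $(d_j,0)$ then has length at least $\phi(d_j)/\sqrt2>a(d_j)$.

Suppose that the iterate is the origin, the radius is $d_j$, and the filter consists of the points $(d_i,0)$ with $i<j$. The trial point is $(d_j,0)$, and $\rho_k=1$. It is acceptable for the origin through its objective value, and for the filter through its violation. The iteration is an $f$-iteration, after which we keep the radius. The next iteration is incompatible, and we let restoration return the origin with radius $d_{j+1}$. The iterates converge to the origin, where $\nabla f=(-1,0)$ and $\nabla c=(0,1)$.

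For the last statement, let $\Delta_0$ be the prescribed value and use the entire sequence $d_j=\gamma_0^j\Delta_0$. The point $(d_j,0)$ is incompatible with radius $d_j$ for all large $j$. Adding to $\phi$ a smooth function that vanishes near zero makes this true for all $j$. Let restoration always return the origin with radius $\Delta_0$, and let each rejection multiply the radius by $\gamma_0$. Since $\phi(d_j)\to0$, every visit to the origin ends with the acceptance of some $(d_j,0)$. That point enters the filter and is never accepted again, so the iterates again converge to the origin. □

If T3 fails, the normal and tangential steps can cancel to first order in the objective while (2.3) still holds.

LEMMA 4.3. *If T3 fails, then under each rule some run on a $C^{1,\omega}$ problem stalls. The problem can be taken in $C^\infty$ if $\omega(\Delta)=\Delta$.*

*Proof.* We first find $\delta\in(0,1)$, $M>0$, and $d_j\downarrow0$ such that

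$$a(\gamma_0d_j)<\delta d_j\le a(d_j),\qquad b(\delta d_j,d_j)\le M\Omega(d_j). \tag{4.1}$$

The failure of T3 provides all but the strict inequality, and by monotonicity we may take $\delta\le\frac12$. Let

$$D_j=\inf\{\Delta\mid a(\Delta)\ge\delta d_j\}\in[\delta d_j,d_j].$$

Along a subsequence, $D_j/d_j\to\lambda\in[\delta,1]$. Put $\lambda'=\min[1,\lambda/\sqrt{\gamma_0}]>\delta$. For large $j$ we have $\gamma_0\lambda'd_j<D_j$, and either $\lambda'=1$ or $\lambda'd_j>D_j$. Replacing $(d_j,\delta,M)$ by $(\lambda'd_j,\delta/\lambda',M/\lambda'^2)$ therefore gives (4.1).

Set $\bar\delta=(1-\delta^2)^{1/2}$ and $v_j=\delta d_j$, and thin the sequence so that $v_{j+1}\le\min[\frac12,1-\gamma_\theta]v_j$. Apply Lemma 4.1 to the intervals with centers $v_j$ and lengths $\ell_j=\eta_1v_j/4$, using the nonincreasing heights $h_j=M\omega(d_j)/\delta$. Then $\phi(0)=0$, $\phi'(v_j)=h_j$, and

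$$\phi(v_j)\le h_j\sum_{i\ge j}\ell_i\le\tfrac12\eta_1h_jv_j .$$

Consider the problem

$$f=-\delta u-\bar\delta v+\phi(v),\qquad c=v .$$

At $(0,v_j)$ with radius $d_j$, the iteration is compatible and the step is $d_j(\bar\delta,-\delta)$. The linear part of $f$ is constant along this step, so

$$\mathrm{pred}_k=h_jv_j=M\Omega(d_j)\ge b(v_j,d_j),\qquad \mathrm{ared}_k=\phi(v_j)\le\tfrac12\eta_1\mathrm{pred}_k .$$

The step is rejected. With the new radius $\gamma_0d_j$, the next iteration is incompatible by (4.1). Restoration may return the acceptable point $(0,v_{j+1})$ with radius $d_{j+1}$. The iterates converge to the origin, which is feasible and noncritical.

If $\omega(\Delta)=\Delta$, use instead

$$f=-\delta u-\bar\delta v,\qquad c=\frac{1-e^{-Lv}}{L},\qquad H_k=\mathrm{diag}(0,-L\bar\delta),\qquad L=\frac{2M}{\bar\delta\delta^2}.$$

Here $H_k$ is the exact Hessian of the Lagrangian at the least-squares multiplier. Define $v_j>0$ by $(e^{Lv_j}-1)/L=\delta d_j$. At $(0,v_j)$, the normal and full steps are as before, $\theta_k\le\delta d_j$, $\mathrm{pred}_k=Md_j^2$, and $\mathrm{ared}_k=0$. After thinning so that each violation is at most $1-\gamma_\theta$ times the previous one, the same argument applies. □

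The remaining failures involve neither restoration nor rejected steps.

LEMMA 4.4. (i) *If T4 fails, some run on a $C^\infty$ problem stalls under rule (F).*

(ii) *If T1 holds and T2 fails, some run on a $C^{1,\omega}$ problem stalls under rule (B). The problem can be taken quadratic if $\omega(\Delta)=\Delta$.*

*Every iteration of these runs is a $\theta$-iteration.*

*Proof.* Suppose that $\delta,L>0$ and positive sequences $d_j,w_j$ satisfy

$$\sum_jd_j<\infty,\qquad w_j\le\min[a(d_j),\tfrac12d_j],\qquad w_{j+1}\le\Omega(d_j). \tag{4.2}$$

With $\tau_j=(d_j^2-w_j^2)^{1/2}$, suppose also that

$$\delta\tau_j-w_j<b(Lw_j,d_j)\quad\text{for all }j, \tag{4.3}$$

and that

$$w_{j+1}\le(1-\gamma_\theta)w_j\ \text{ for all }j,\quad\text{or}\quad\delta\tau_j-w_j\ge\gamma_\theta Lw_j\ \text{ for all }j. \tag{4.4}$$

Put $u_0=0$ and $u_{j+1}=u_j+\tau_j$. Apply Lemma 4.1 to the intervals $[u_j,u_{j+1}]$ with $h_j=w_{j+1}/(\tau_j\int\beta)$, which is $O(\omega(\tau_j))$ by (4.2). Then $\phi'(u_j)=0$ and $\phi(u_{j+1})-\phi(u_j)=w_{j+1}$. Let

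$$f=-\delta u-v,\qquad c=L\,(v+\phi(u)),\qquad x_j=(u_j,\ w_j-\phi(u_j)).$$

At $x_j$ with radius $d_j$, we have $\theta_j=Lw_j$, $n_j=(0,-w_j)$, and $s_j=(\tau_j,-w_j)$. Thus $x_j+s_j=x_{j+1}$ and $\mathrm{pred}_j=\mathrm{ared}_j=\delta\tau_j-w_j$. The iteration is compatible by (4.2), and (2.3) fails by (4.3). By (4.4), $x_{j+1}$ is acceptable for all earlier iterates. We obtain a run of $\theta$-iterations converging to a feasible point where $\nabla f=(-\delta,-1)$ and $\nabla c=(0,L)$. It remains to choose the sequences.

(i) There are $\delta\in(0,\frac12]$, $L>0$, and $d_j\downarrow0$ such that, for each $j$, either $a(d_j)\ge\delta d_j$ or $b(La(d_j),d_j)\ge\delta d_j$. Let $w_j=\min[a(d_j),\frac12d_j]$. If $w_j\ge\delta d_j$, the left-hand side of (4.3) is negative. Otherwise $w_j=a(d_j)<\delta d_j$, and the second alternative gives (4.3). Thin the sequence so that

$$d_{j+1}\le\min\big[\Omega(d_j),\ (1-\gamma_\theta)w_j,\ e^{-1/d_j}\big].$$

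Then (4.2) and the first part of (4.4) hold, and $\phi\in C^\infty$ by Lemma 4.1.

(ii) There are $\delta,L>0$ with $b(L\Omega(\Delta),\Delta)\ge\delta\Delta$ for all small $\Delta$. Take $d_j=\gamma_0^jd_0$, as rule (B) permits, and $w_j=\Omega(d_j)$. For small $d_0$, (4.3) is immediate, while T1 and $\omega(0)=0$ give (4.2) and the second part of (4.4).

If $\omega(\Delta)=\Delta$, take instead $f=-\frac12\delta u$, $c=4L(v-u^2)$, and $\Delta_k=\gamma_0^k\Delta_0$. Start from $x_0=(0,\Delta_0^2)$ and write $w_k=|v_k-u_k^2|$. For small $\Delta_0$, we have $|u_k|\le\sum_i\Delta_i\le\frac14$, and we claim that

$$\tfrac14\Delta_k^2\le w_k\le\Delta_k^2/\gamma_0^2. \tag{4.5}$$

If (4.5) holds at $k$, then $\|n_k\|\le w_k\le\min[a(\Delta_k),\frac14\Delta_k]$ by T1. The steps in $\mathcal L_k$ have the form $(\tau,\,2u_k\tau-v_k+u_k^2)$, and the one with $\tau=\frac12\Delta_k$ lies in the trust region. The subproblem solution therefore has $\tau\in[\frac12\Delta_k,\Delta_k]$. It gives $w_{k+1}=\tau^2$, which satisfies (4.5) at $k+1$. Since $L\Delta_k^2\le\theta_k\le4L\Delta_k^2/\gamma_0^2$, a small $\Delta_0$ also ensures that

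$$\gamma_\theta\theta_k\le\tfrac14\delta\Delta_k\le\mathrm{ared}_k=\mathrm{pred}_k\le\tfrac12\delta\Delta_k<b(\theta_k,\Delta_k).$$

Every iteration is thus a $\theta$-iteration. The iterates converge to a feasible point, and this problem has no critical point. □

We can now state the main result.

THEOREM 4.5. *Let $a$ and $b$ be as in section 2.2, and let $\omega$ be a modulus. Every infinite run of Algorithm 2.1 that satisfies AS1–AS4 on a $C^{1,\omega}$ problem satisfies (3.1) if and only if*

- *T1 and T4 hold, in the case of rule (F);*
- *T1, T2, and T3 hold, in the case of rule (B);*
- *T1 and T3 hold, in the case of rule (M).*

*When these conditions hold, each such run has a feasible limit point that is first-order critical or violates the Mangasarian–Fromovitz qualification. When they fail, some such run, with exact subproblem solutions, converges to a feasible noncritical point of a problem with two variables and one equality constraint whose gradient never vanishes. For the classes $C^2$ and $C^\infty$, the same statements hold with $\omega(\Delta)=\Delta$.*

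*Proof.* Sufficiency follows from Theorem 3.8 and Lemma 3.1, and necessity from Lemmas 4.2–4.4. For the last statement, note that $C^\infty\subset C^2\subset C^{1,1}$ and that all the examples for $\omega(\Delta)=\Delta$ can be taken in $C^\infty$. □

For the original tests, the conditions become explicit.

COROLLARY 4.6. *The tests (2.4) are convergent exactly for the following exponents $\mu\ge0$ and $\psi>0$. The first row with $\alpha=1$ also applies to $C^2$ and $C^\infty$.*

| Class | Rule (F) | Rule (B) | Rule (M) |
|---|---|---|---|
| $C^{1,\alpha}$ | $0<\mu<\alpha$, $\psi>\frac1{1+\mu}$ | $0<\mu<\alpha$, $\psi>\frac1{1+\alpha}$; or $\mu=0$, $\frac1{1+\alpha}<\psi<1+\alpha$ | $0<\mu<\alpha$; or $\mu=0$, $\psi<1+\alpha$ |
| $C^1$ | none | $\mu=0$, $\psi=1$ | $\mu=0$, $\psi\le1$ |

*If restoration resets the radius, the exact ranges are obtained by deleting the upper bounds on $\psi$, so that $\psi=1$ becomes $\psi\ge1$. For Algorithm 2.1 with rule (F), no pair $(a,b)$ as in section 2.2 is convergent on $C^1$.*

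*Proof.* Let $\Omega(\Delta)=\Delta^{1+\alpha}$. Then T1 means $\mu<\alpha$, and T2 means $\psi(1+\alpha)>1$. Condition T3 means that $\mu>0$ or $\psi<1+\alpha$, and T4 that $\mu>0$ and $\psi(1+\mu)>1$. This gives the first row.

Every $C^1$ problem belongs to some $C^{1,\omega}$. Indeed, its gradients admit a bounded concave modulus $\omega_R$ on the ball of radius $R=1,2,\dots$, and we may take $\omega=\sum_R2^{-R}\omega_R/\sup\omega_R$. Convergence on $C^1$ is thus equivalent to convergence on every $C^{1,\omega}$. Letting $\alpha\downarrow0$ shows that the second row is necessary. Conversely, for every $\omega$, T1 holds if $\mu=0$, T2 if $\psi\ge1$, and T3 if $\psi\le1$.

The upper bounds on $\psi$ arise only from T3, which Theorem 3.8 does not require when the radius is reset. The other bounds remain necessary by Lemma 4.4 and the last part of Lemma 4.2.

Finally, suppose that a general pair $(a,b)$ satisfies T4. Choose $d_j\downarrow0$ so that the numbers $\epsilon_j=a(d_j)/d_j$ are summable. The modulus $\omega(\Delta)=\sum_j\epsilon_j\min[1,\Delta/d_j]$ has $\Omega(d_j)\ge a(d_j)$, and so T1 fails for it. □

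Two other features of Algorithm 2.1 have been kept fixed so far: the radius bound after $f$-iterations and the definition of $\rho_k$. The following examples apply to every pair of tests and to all three rules.

*Example 4.7.* Suppose that any radius may follow an $f$-iteration with $\eta_1\le\rho_k<\eta_2$, as in the printed Step 6 of [3], and that $\eta_1<\eta_2$. Choose $q\in(1-\eta_2,1-\eta_1)$ with $q\ne\frac12$, and let

$$f=-u+qu^2,\qquad c=v-u^2(1-u),\qquad H_k=0.$$

From the origin with radius $d_j<1$, the trial point is $(d_j,0)$. Its violation is $d_j^2(1-d_j)$, and $\rho_k=1-qd_j$. Let $d_j\uparrow1$ so quickly that $\rho_k\in(\eta_1,\eta_2)$ and each violation is at most $1-\gamma_\theta$ times the previous one.

Each trial point is then accepted at an $f$-iteration. Choose the next radius shorter than the normal step, and let restoration return the origin with radius $d_{j+1}$. The run satisfies AS1–AS4, but its two limit points $(0,0)$ and $(1,0)$ are regular and noncritical.

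*Example 4.8.* With second-order properties in mind, [3, (3.15) and section 4] suggests adding

$$\Theta_k=\sum_i[y_k]_i\langle s_k,\nabla_{xx}c_i(x_k)s_k\rangle$$

to the numerator of $\rho_k$, where $y_k$ is a multiplier estimate. Lemma 3.6 of [3] survives this change. Global convergence does not, even if $\Theta_k$ is multiplied by an arbitrary constant $\xi\ne0$.

Let $h=\frac12a(\Delta_0)$, $P>1/(1-\gamma_\theta)$, and $G>\max[1,b(2Ph,\Delta_0)/h]$. Take one variable and one smooth equality constraint with $c'>0$ and

$$(c,c',c'')(0)=(-h,\,1,\,0),\qquad(c,c',c'')(h)=\big(Ph,\,P,\,2P/(\xi h)\big).$$

Use the multiplier $y=-f'/c'$ and the exact Hessian $H=f''+yc''$. Choose a smooth $f$ with $f(0)=0$, $f(h)=-Gh$, and $f'(0)=f'(h)=-G$, whose second derivatives give $H(0)=0$ and $H(h)=-4G/h$.

The SQP step is the Newton step for $c$, which exchanges $0$ and $h$. Both steps are compatible with radius $\Delta_0$, have $\mathrm{pred}_k=Gh$, and satisfy (2.3). From $0$, we have $\mathrm{ared}_k=Gh>\gamma_\theta\theta_k$ and $\Theta_k=0$. From $h$, the violation is divided by $P$, $\mathrm{ared}_k=-Gh$, and $\xi\Theta_k=2Gh$. The modified ratio equals one in both cases, so both are $f$-iterations. With the radius kept constant, the filter stays empty and the algorithm cycles between two infeasible points.

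The derivative $cc''/(c')^2$ of the Newton map vanishes at $0$, so the cycle is attracting. All the tests are passed strictly, and hence the failure occurs from every starting point near $0$.

## 5. Conclusion and perspectives.

We have characterized, under AS1–AS4, the monotone compatibility and switching tests that guarantee global convergence of Algorithm 2.1. For smooth problems, the restrictions (1.2) cannot be improved while the radius remains free after $\theta$-iterations. Once its reduction is bounded, the coupling between $\mu$ and $\psi$ disappears for $\mu>0$. The tests that are linear in $\Delta$ and $\theta$ are then the only members of (2.4) that need no smoothness beyond $C^1$.

The examples of Lemmas 4.2 and 4.3 use the freedom that the algorithm leaves to the restoration procedure. A specific procedure may admit a larger set of tests, and we have not determined that set. Nor does the analysis say which of the convergent tests performs best, a question that calls for numerical comparison.

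## REFERENCES

[1] A. R. Conn, N. I. M. Gould, and Ph. L. Toint, *Trust-Region Methods*, SIAM, Philadelphia, 2000.

[2] J. P. Eason and L. T. Biegler, *A trust region filter method for glass box/black box optimization*, AIChE J., 62 (2016), pp. 3124–3136.

[3] R. Fletcher, N. I. M. Gould, S. Leyffer, Ph. L. Toint, and A. Wächter, *Global convergence of a trust-region SQP-filter algorithm for general nonlinear programming*, SIAM J. Optim., 13 (2002), pp. 635–659.

[4] R. Fletcher and S. Leyffer, *Nonlinear programming without a penalty function*, Math. Program., 91 (2002), pp. 239–269.

[5] R. Fletcher, S. Leyffer, and Ph. L. Toint, *On the global convergence of a filter-SQP algorithm*, SIAM J. Optim., 13 (2002), pp. 44–59.

[6] G. Hameed, T. Chen, A. del Rio Chanona, L. T. Biegler, and M. Short, *Trust-Region Filter Algorithms Utilising Hessian Information for Grey-Box Optimisation*, preprint, arXiv:2509.01651, 2025.

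[7] S. Leyffer, *Penalty Interior-Point Method Fails to Converge*, preprint, arXiv:math/0310357, 2003.

[8] E. O. Omojokun, *Trust Region Algorithms for Optimization with Nonlinear Equality and Inequality Constraints*, Ph.D. thesis, University of Colorado, Boulder, CO, 1989.

[9] A. A. Ribeiro, E. W. Karas, and C. C. Gonzaga, *Global convergence of filter methods for nonlinear programming*, SIAM J. Optim., 19 (2008), pp. 1231–1249.

[10] J. Rieussec and F. Bastin, *Structural Conditions on Trust-Region Radius Updates. Part I: First-Order Convergence and Complexity*, preprint, arXiv:2606.30202, 2026.

[11] A. Wächter and L. T. Biegler, *Line search filter methods for nonlinear programming: Local convergence*, SIAM J. Optim., 16 (2005), pp. 32–48.

[12] J. Youett, O. Sander, and R. Kornhuber, *A Globally Convergent Filter-Trust-Region Method for Large Deformation Contact Problems*, preprint, arXiv:1708.01455, 2017.
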